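# The asymptotic price of *a priori* spanning trees at small coverage probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ points be uniformly distributed in the unit square, each present independently with probability $p$. Bertsimas, Jaillet and Odoni showed that the best *a priori* spanning tree has expected length asymptotic to $\beta_{MST}(p)\sqrt n$. They conjectured that it matches re-optimization, that is, $\beta_{MST}(p)=\beta_{MST}\sqrt p$. We disprove this conjecture. We extend the limit law to the regime $p\to0$, $np\to\infty$, and show that $\beta_{MST}(p)/\sqrt p$ tends to a constant $\gamma$ with $0.944<\gamma<0.992$. For all sufficiently small $p$, the best *a priori* tree therefore costs more than $4/3$ times as much as re-optimization, and more than the best *a priori* traveling salesman tour. An explicit bound refutes the conjecture for every $p\le0.049$; larger $p$ remain open in the plane. In all sufficiently high dimensions $d$ the conjecture fails for every $0<p<1$, and for fixed $p$ the relative gap is $(\log d+O(1))/d$.

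**Key words.** a priori optimization, probabilistic minimum spanning tree, probabilistic analysis, branched transport.

## Introduction

When a network problem must be solved repeatedly on a random subset of a known set of nodes, two strategies are available. One can re-optimize on each instance, or fix one solution in advance and adapt it by a simple rule. Bertsimas, Jaillet and Odoni (1989), hereafter BJO, compared these strategies on random points in the plane. Their main asymptotic result (their theorem 3) gives limit laws for the *a priori* strategies without identifying the constants. They conjectured that, for tours and for spanning trees, the constants equal those of re-optimization. This paper concerns spanning trees.

**The Probabilistic Minimum Spanning Tree Problem**

We are given $n$ points, each present independently with the *coverage probability* $p=1-q$. A spanning tree $T$ on all the points is chosen in advance. On each instance one pays for the smallest subtree of $T$ containing the points present. If deleting the edge $e$ leaves parts with $k_e$ and $n-k_e$ nodes, the expected payment is

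$$E[L_T]=\sum_{e\in T}|e|\,(1-q^{k_e})(1-q^{n-k_e}).\tag{1}$$

The probabilistic minimum spanning tree (PMST) minimizes (1). We write $A_n(p)$ for the minimum when the points are independent and uniform in the unit square, and $\mathbb E$ for expectation over their locations. The limit of $A_n(p)/\sqrt n$ is $\beta_{MST}(p)$, and the conjecture reads

$$\beta_{MST}(p)=\beta_{MST}\sqrt p,\tag{2}$$

where $\beta_{MST}\le1/\sqrt2$ is the constant of the ordinary minimum spanning tree (MST).

Our main result is that $\gamma=\lim_{p\to0}\beta_{MST}(p)/\sqrt p$ exists and satisfies

$$0.944<\int_0^\infty\operatorname{sech}(\pi r^2/2)\,dr\le\gamma<0.992 .$$

Section 1 reviews earlier work. Section 2 proves the main result. Section 3 gives an explicit lower bound for fixed $p$, which rules out (2) for $p\le0.049$. Section 4 treats all $p$ in high dimensions, and the final section lists what remains open. Two longer proofs are given in full in the appendices.

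## 1 Literature Review

*Limit laws for a priori problems.* Jaillet (1985) introduced the probabilistic traveling salesman problem (PTSP). The PMST and formula (1) are due to Bertsimas (1990), who showed that on random points the PMST is within a constant factor of both MST and Steiner tree re-optimization. Jaillet (1993) gives a detailed treatment of the planar limit theorems. The only earlier lower bounds on $\beta_{MST}(p)$ that we know are $\beta_{STEINER}\sqrt p$ and $p\beta_{MST}$. Neither exceeds the value in (2), and to our knowledge (2) had not been decided for any $0<p<1$. The PTSP constant was studied numerically by Bowler, Fink and Ball (2003).

*Networks with concave costs.* We regard the PMST as a flow network with concave edge costs, a model that goes back to Gilbert (1967). Our main lower bound is a calibration, that is, a feasible solution of a dual problem. For this method in branched transport and Steiner problems see Marchese and Massaccesi (2016) and Bonafini, Orlandi and Oudet (2018). What is new here is a calibration matched exactly to the cost $1-e^{-m}$. Our upper bound starts from the comb, which is familiar from the average distance problem [Mosconi and Tilli (2005)]. Writing a concave cost as a mixture of "rent-or-buy" costs, as in Section 3, is a device used by Goel and Estrin (2005).

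*Euclidean functionals.* Appendix A uses subadditivity as in Steele (1981), and connection to cell boundaries as in Redmond and Yukich (1994). Corollary 2 uses the local configuration method of Bern (1988) and Frieze and Pegden (2017).

## 2 Asymptotic comparison when the coverage probability is small

We first collect the known facts that we use.

**Theorem 1 (BJO (1989), Jaillet (1985, 1993), Gilbert (1965))**

*Fix $0<p\le1$.*

*(a) With probability 1, $A_n(p)/\sqrt n\to\beta_{MST}(p)$.*

*(b) With probability 1, the expected costs of MST and Steiner tree re-optimization, divided by $\sqrt n$, tend to $\beta_{MST}\sqrt p$ and $\beta_{STEINER}\sqrt p$.*

*(c) $\beta_{STEINER}\le\beta_{MST}\le1/\sqrt2$.*

*(d) The corresponding PTSP constant satisfies $\beta_{TSP}(p)\le0.922\sqrt p$.* □

The costs in (a) and (b) are deterministically $O(\sqrt n)$, so these limits also hold in mean. The bound in (d), quoted to two decimals in BJO, holds for the strip tour of Beardwood, Halton and Hammersley (1959). That tour has constant $0.9211\ldots$, and its order does not depend on which points are present.

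It is convenient to root the tree. From now on $k_e$ is the number of nodes that $e$ separates from the root. Let $B_n(p)$ be the minimum of $\sum_e|e|(1-q^{k_e})$ over rooted spanning trees. Every tree has a root, its centroid, for which all $k_e\le n/2$. Hence

$$(1-q^{n/2})B_n(p)\le A_n(p)\le B_n(p).\tag{3}$$

If each point is given mass $\theta=-\log q$, an edge carrying mass $m$ toward the root costs

$$\tau(m)=1-e^{-m}$$

per unit length. This suggests a continuous problem.

Let $\mu$ be a finite measure on a square. A *network for $\mu$* is a finite rooted tree with vertices in the square and straight edges, together with a decomposition $\mu=\sum_v\mu_v$ into nonnegative measures indexed by the vertices. Vertices may coincide and edges may cross. For an edge $e$, let $\nu_e$ be the sum of the $\mu_v$ over the vertices that $e$ separates from the root, and let $m_e$ be its total mass. The cost of the network is

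$$\sum_v\int|x-v|\,d\mu_v(x)+\sum_e|e|\,\tau(m_e).\tag{4}$$

We call the first sum the *access cost*. Let $\Phi(\mu)$ be the infimum of (4), and let $\varphi(s)$ be its value for Lebesgue measure on $[0,s]^2$.

**Theorem 2**

*The limit $\gamma=\lim_{s\to\infty}\varphi(s)/s^2$ exists. Whenever $p\to0$ and $np\to\infty$,*

$$\mathbb E\left|\frac{A_n(p)}{\sqrt{np}}-\gamma\right|\to0 .$$

*In particular, $\beta_{MST}(p)/\sqrt p\to\gamma$ as $p\to0$.*

The proof is in appendix A. We now locate the constant.

**Theorem 3**

*Let $\kappa=\int_0^\infty\operatorname{sech}(\pi r^2/2)\,dr$. Then $0.944<\kappa\le\gamma<0.992$.*

**Proof**

*Lower bound.* Put $h(r)=\operatorname{sech}(\pi r^2/2)$ and $U(r)=\int_0^rh$. We credit a unit of mass that starts at $x$ with $U(|y-x|)$ when it reaches $y$. We will show that no edge generates more credit than it costs.

Fix a point $y$ and a unit vector $w$. The derivative of $U(|y-x|)$ as $y$ moves in the direction $w$ is

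$$G(x)=h(|y-x|)\cos\alpha,$$

where $\alpha$ is the angle between $y-x$ and $w$. Let $0<t<1$. In polar coordinates about $y$, the set $\{G>t\}$ is given by $\cos\alpha>t$ and $\pi r^2/2<\operatorname{arccosh}(\cos\alpha/t)$. Since

$$\operatorname{arccosh}\frac{\cos\alpha}{t}=\int_t^{\cos\alpha}\frac{\cos\alpha\,du}{u\sqrt{\cos^2\alpha-u^2}},$$

the area of this set is

$$\frac1\pi\int_t^1\frac{du}{u}\int_{\cos\alpha>u}\frac{\cos\alpha\,d\alpha}{\sqrt{1-u^2-\sin^2\alpha}}=\log\frac1t .$$

Here the inner integral equals $\pi$, by the substitution $z=\sin\alpha$. Consequently, every measure $\nu$ of total mass $m$ that is dominated by Lebesgue measure satisfies

$$\int G\,d\nu\le\int_0^1\nu\{G>t\}\,dt\le\int_0^1\min\Big(m,\log\frac1t\Big)dt=1-e^{-m}.\tag{5}$$

Now take any network for Lebesgue measure on $[0,s]^2$, with root $o$. Let $e=(a,b)$ be an edge, with $b$ the parent of $a$. Applying (5) to $\nu_e$ at each point of $e$ and integrating along $e$ gives

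$$\int\big[U(|b-x|)-U(|a-x|)\big]\,d\nu_e(x)\le|e|\,\tau(m_e).$$

Since $h\le1$, we also have $\int U(|v-x|)\,d\mu_v\le\int|v-x|\,d\mu_v$ for each vertex $v$. Add these inequalities over all edges and vertices. The left sides telescope along the paths to the root, so the cost of the network is at least

$$\int_{[0,s]^2}U(|o-x|)\,dx\ge\kappa s^2-\int_{\mathbb R^2}\big(\kappa-U(|x|)\big)\,dx.$$

The last integral is finite and does not depend on $s$. Thus $\gamma\ge\kappa$.

To evaluate $\kappa$, integrate the expansion $\operatorname{sech}t=e^{-t}\sum_{k\ge0}2^{-k}(1-e^{-2t})^k$, whose terms are positive. This gives

$$\sqrt2\,\kappa=\sum_{k\ge0}2^{-k}\sum_{i=0}^k\binom ki\frac{(-1)^i}{\sqrt{2i+1}}.$$

Rounded down, the terms $k=0,\dots,9$ are

$$1,\ .21132,\ .07312,\ .02895,\ .01220,\ .00534,\ .00239,\ .00108,\ .00050,\ .00023.$$

Hence $\sqrt2\,\kappa>1.3351$ and $\kappa>0.944$.

*Upper bound.* Let $s$ be a multiple of 6. Lay horizontal trunks across the square at heights $1,3,\dots,s-1$, and join them along the left side. Subdivide the trunks finely and assign all mass to the nearest vertex. As $\tau\le1$, the edges cost at most $s^2/2+s$. The access cost is at most $s^2/2$, up to an arbitrarily small error. This comb already gives $\gamma\le1$.

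To improve it, tile the square by rectangles of width $0.3$ and height $1$, each with a short side on a trunk. Give a rectangle coordinates $|u|\le0.15$, $0\le y\le1$, with the trunk at $y=0$. Add an edge from $(0,1/3)$ to $(0,0)$. Assign to its tip the part of the rectangle with $y\ge0.4$, which has mass $0.18$. Since $\sqrt{u^2+z^2}\le z+u^2/(2z)$ for $z>0$, our bound on the cost changes by at most

$$\frac{\tau(0.18)-0.18}{3}+\int_{-0.15}^{0.15}\int_{0.4}^1\frac{u^2\,dy\,du}{2(y-1/3)}<-0.00509+0.00260=-0.00249$$

per rectangle. Therefore $\gamma\le1-0.00249/0.3<0.992$. □

**Corollary 1**

*For all sufficiently small $p>0$,*

$$\beta_{MST}(p)>\tfrac43\,\beta_{MST}\sqrt p\qquad\text{and}\qquad\beta_{MST}(p)>\beta_{TSP}(p).$$

**Proof**

Apply theorems 1 and 2, noting that $\gamma/\beta_{MST}\ge\sqrt2\,\kappa>4/3$ and $\gamma>0.922$. □

The second inequality reverses the usual order of the two problems, since a minimum spanning tree is never longer than a tour on the same points. The reversal is possible because an *a priori* tour takes shortcuts past absent nodes, while an *a priori* tree must keep its original edges.

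## 3 Explicit bounds for a fixed coverage probability

Corollary 1 does not say how small $p$ must be. A different argument loses something as $p\to0$ but gives an explicit range.

For a rooted spanning tree $T$ and a real number $j\ge1$, define the rent-or-buy cost

$$F_j(T)=\sum_e|e|\min(k_e,j).$$

Rescale the square to have area $n$, and put $f(j)=\liminf_n n^{-1}\,\mathbb E\min_TF_j(T)$. Summing a geometric series shows that $1-q^k=p^2\sum_{j=1}^\infty q^{j-1}\min(k,j)$. With (3) and Fatou's lemma, this gives

$$\beta_{MST}(p)\ge p^2\sum_{j=1}^\infty q^{j-1}f(j).\tag{6}$$

For $0<a\le1$ let $g_a(j)=\Gamma(j+a)/\Gamma(j)$. Jensen's inequality for the gamma distribution and the binomial series give, respectively,

$$g_a(j)\le j^a,\qquad p^2\sum_{j=1}^\infty q^{j-1}g_a(j)=\Gamma(1+a)\,p^{1-a}.\tag{7}$$

**Theorem 4**

*For every $0<p\le1$,*

$$\beta_{MST}(p)\ge\frac\pi4\sqrt p-\frac{p}{2\sqrt2}.$$

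*Consequently $\beta_{MST}(p)>\beta_{MST}\sqrt p$ whenever $0<p<(\pi/\sqrt2-2)^2=0.04903\ldots$*

**Proof**

Fix an integer $j\ge1$ and let $\pi r^2=j$. Let $N(c)$ be the number of points in the disc of radius $r$ about $c$. Say that an edge *leaves* the disc if its child end is inside and its parent end is outside.

If the root is outside the disc, the path from each point inside uses a leaving edge. The numbers $k_e$ of the leaving edges then sum to at least $N(c)$, so

$$\sum_{e\text{ leaving}}\min(k_e,j)\ge\min(N(c),j).$$

The centers $c$ for which a given edge $e$ leaves form a set of area at most $2r|e|$. The centers for which the root is inside form a set of area $j$. Integrating over $c$, we find for every rooted tree $T$ that

$$2rF_j(T)\ge\int\min(N(c),j)\,dc-j^2 .$$

Away from the boundary of the square, $N(c)$ is binomial and converges in law to a Poisson variable $N$ of mean $j$. By Stirling's bound $j!\ge\sqrt{2\pi j}\,(j/e)^j$,

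$$\mathbb E\min(N,j)=j-j\Pr\{N=j\}\ge j-\sqrt{j/(2\pi)}.$$

Hence $f(j)\ge\frac12\sqrt{\pi j}-\frac1{2\sqrt2}$. Substituting in (6) and using (7) with $a=1/2$ proves the bound. The last assertion follows from $\beta_{MST}\le1/\sqrt2$. □

BJO also consider re-optimizing a Steiner tree on each instance. Against that strategy the gap is uniform over all $p$.

**Corollary 2**

*There is a constant $c>0$ such that $\beta_{MST}(p)\ge(1+c)\,\beta_{STEINER}\sqrt p$ for every $0<p\le1$.*

**Proof**

For $p\le0.04$, theorems 1(c) and 4 give the claim with $c=0.01$.

For $p\ge0.04$, place a unit grid on the square of area $n$, and fix an equilateral triangle of side $0.1$ at the center of each full cell. Call a cell *good* if it contains exactly three points, all present, one within $0.001$ of each corner of its triangle. The probability of this tends to a positive constant times $p^3$.

On a given instance, let $T^*$ be the shortest tree that contains the points present and has all its vertices among the $n$ points. The *a priori* strategy pays at least the length of $T^*$. Since $T^*$ is an MST of its own vertex set, it joins the three points of each good cell by two edges. These have total length at least $0.196$, and can be replaced by a star of length at most $0.177$.

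It follows that $\beta_{MST}(p)\ge\beta_{STEINER}\sqrt p+c'p^3$ for an absolute constant $c'>0$. This suffices for $p\ge0.04$. □

## 4 Asymptotic comparison in high dimensions

Now let the points be uniform in the unit cube of $\mathbb R^d$, $d\ge2$. The mean MST length is asymptotic to $\beta_dn^{1-1/d}$ [Steele (1988)], so the mean cost of re-optimization is asymptotic to $\beta_d(np)^{1-1/d}$. Let $\underline R_d(p)$ and $\overline R_d(p)$ be the lower and upper limits, as $n\to\infty$, of

$$\frac{\mathbb EA_n(p)}{\beta_d(np)^{1-1/d}}.$$

The analogue of (2) would say that both equal 1.

**Theorem 5**

*There is a $d_0$ such that, for all $d\ge d_0$ and all $0<p<1$,*

$$1+\frac{(1-p)\log d}{5d}\le\underline R_d(p)\le\overline R_d(p)\le(ed)^{1/d}.$$

*For fixed $0<p<1$, both limits equal $1+(\log d+O(1))/d$ as $d\to\infty$, where the $O(1)$ term may depend on $p$.*

In the proof we rescale the cube so that a unit ball inside it contains one point on average, and define $f(j)$ as before in these units. Then $b_d=f(1)$ is the MST length per point. We use the bound of Bertsimas and van Ryzin (1990), which in these units reads

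$$b_d\le2^{1/d}\,\Gamma(1+1/d).\tag{8}$$

We also need the following estimate, proved in appendix B.

**Lemma 1**

*Fix $0<\delta\le1$. For all sufficiently large $d$ and all real $j\ge1+\delta$, we have $f(j)\ge(1-1/d)V^{1/d}$, where $V=(j-1)d/4$ if $j\le d^2$, and $V=d^{1/4}j$ if $j>d^2$.*

**Proof of theorem 5**

For the upper bound, take the first $\lceil np/d\rceil$ points as hubs and join them by their MST. Attach every other point to its nearest hub.

The MST of the hubs has mean length $(b_d+o(1))(p/d)^{1-1/d}n$. In any point set, the nearest neighbor distances sum to at most the MST length plus the diameter. Apply this to the hubs together with one further point. By exchangeability, that point has mean distance at most $(b_d+o(1))(p/d)^{-1/d}$ from the hubs. Its edge is used with probability at most $p$. Therefore

$$\overline R_d(p)\le d^{1/d}(1+1/d)\le(ed)^{1/d}.$$

For the lower bound, put $c_j=b_d\,g_{1/d}(j)/\Gamma(1+1/d)$. By (7) and (8),

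$$c_1=f(1),\qquad c_j\le(2j)^{1/d},\qquad p^2\sum_{j\ge1}q^{j-1}c_j=b_d\,p^{1-1/d}.$$

For large $d$ and every integer $j\ge2$, lemma 1 with $\delta=1$ gives

$$\frac{f(j)}{c_j}\ge\Big(1-\frac1d\Big)\Big(\frac{d^{1/4}}2\Big)^{1/d}\ge1+\frac{\log d}{5d}.$$

The derivation of (6) does not depend on the dimension, and yields

$$\underline R_d(p)\ge\frac{\sum_{j\ge1}q^{j-1}f(j)}{\sum_{j\ge1}q^{j-1}c_j}.$$

The term $j=1$ makes up a fraction $p^{1+1/d}\le p$ of the denominator. This proves the uniform lower bound.

Finally, fix $p$. Every integer $k\ge1$ satisfies $1-q^k\ge p\min(k,1+q)$. By (3), (8) and lemma 1 with $\delta=q$, for large $d$,

$$\underline R_d(p)\ge\frac{p\,f(1+q)}{b_d\,p^{1-1/d}}\ge\Big(1-\frac1d\Big)\Big(\frac{pqd}{8}\Big)^{1/d}=1+\frac{\log d+O(1)}d .$$

The upper bound $(ed)^{1/d}$ has the same expansion. □

Thus in every sufficiently high dimension the conjectured identity is false for all $0<p<1$, although its relative error tends to zero, uniformly in $p$, as the dimension grows.

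## 5 Some Concluding Remarks

At small coverage probability the planar PMST is governed by a continuous flow problem, whose value we have located to within about five percent. In this regime, fixing the tree in advance adds more than a third to the cost of re-optimization. On the other hand, good solutions of the continuous problem are simple: the plain comb is within six percent of optimal.

We have not decided whether $\beta_{MST}(p)>\beta_{MST}\sqrt p$ in the plane for $(\pi/\sqrt2-2)^2\le p<1$, though we expect it. Any improvement of the bound $\beta_{MST}\le1/\sqrt2$ would enlarge the range given by theorem 4. The exact value of $\gamma$ is also unknown. The conjecture of BJO for tours is outside the scope of this paper.

## Appendix A: Proof of theorem 2

Write $|\mu|$ for total mass, and $W_1$ for the optimal transport distance between measures of equal mass.

*Step 1: changing the measure.* Let $\mu,\mu'$ be nonzero measures on the same square, and let $t=|\mu'|/|\mu|$. A network for $\mu$ of cost $C$ yields a network for $\mu'$, with the same tree, of cost at most

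$$\max(1,t)\,\big(C+W_1(\mu,\mu'/t)\big).\tag{9}$$

To see this, carry the decomposition of $\mu$ through an optimal coupling to a decomposition of $\mu'/t$. The $m_e$ are unchanged, and the access cost grows by at most $W_1(\mu,\mu'/t)$. Then multiply all masses by $t$, and use $\tau(tm)\le\max(1,t)\tau(m)$. In particular, $\Phi$ is continuous under weak convergence to a nonzero measure on a fixed square.

*Step 2: cutting a network.* Divide a square into $M^2$ cells $Q_i$ of side $s$. Suppose that $\mu$ gives no mass to their boundaries, and let $\mu^i$ be its restriction to $Q_i$. We claim that

$$\sum_i\Phi(\mu^i)\le\Phi(\mu)+5M^2s,\tag{10}$$

where $\Phi(\mu^i)$ is computed in $Q_i$.

Take a network for $\mu$. At cost at most $s$, add an edge leading to a new root on a cell boundary. Subdivide the edges so that each lies in one closed cell. For each $Q_i$, keep the edges whose child end is interior to $Q_i$. They form trees rooted on $\partial Q_i$. Join these roots, together with an $\epsilon$-net of $\partial Q_i$, by a path along $\partial Q_i$, and root the resulting tree at one end of the path. The path costs at most $4s$.

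Mass of $\mu^i$ that was assigned to a vertex interior to $Q_i$ keeps its assignment. The rest goes to the nearest net point, which increases its access distance by at most $\epsilon$. No kept edge carries more mass than before, and no edge is kept by two cells. The total cost thus grows by at most $s+4M^2s+\epsilon|\mu|$, and (10) follows.

*Step 3: a single cell.* Fix $s>0$, and let $p\to0$ and $np\to\infty$. Put $M=\lfloor\sqrt{n\theta}/s\rfloor$, so that $Ms/\sqrt{np}\to1$. Enlarge the unit square by the factor $Ms$ and divide it into $M^2$ cells of side $s$. Let $\mu$ give mass $\theta$ to each of the $n$ points.

The restrictions $\mu^i$ have the same law up to translation. For a continuous function $g$ on the cell, $\int g\,d\mu^i$ has mean tending to $\int g\,dx$ and variance $O(\theta)$. Hence $\mu^i$ converges weakly in probability to Lebesgue measure on the cell, and $|\mu^i|$ is bounded in $L^2$.

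Let $B^i$ be the minimum of $\sum_e|e|(1-q^{k_e})$ over rooted spanning trees of the points in cell $i$, with $B^i=0$ for an empty cell. Such a tree is a network for $\mu^i$, because $1-q^k=\tau(\theta k)$. Comparing with a star and using $p\le\theta$, we get

$$\Phi(\mu^i)\le B^i\le\sqrt2\,s\,|\mu^i|.\tag{11}$$

By step 1, $\Phi(\mu^i)\to\varphi(s)$ in probability. We show that $B^i$ has the same limit. Below, $o(1)$ denotes a quantity tending to zero in probability.

Fix a network for Lebesgue measure on the cell with cost below $\varphi(s)+\epsilon$, and let $H$ be its number of vertices. By (9), its tree carries $\mu^i$ at cost at most $\varphi(s)+\epsilon+o(1)$. We turn this network into a spanning tree as follows.

1. The cost is a concave function of the fractions in which the atoms are divided among the vertices. So we may assign each atom to a single vertex without increasing the cost.
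2. The sample points become dense in the cell. Move the $H$ vertices, each by $o(1)$, to $H$ distinct sample points. This changes the cost by $o(1)$.
3. Reassign each of these $H$ atoms to the vertex now located at it. Each $m_e$ changes by at most $H\theta$, so the cost grows by $o(1)$.
4. Attach every other sample point as a leaf to its assigned vertex. A leaf edge has weight $p\le\theta$, so the access cost pays for it.

Thus $B^i\le\varphi(s)+\epsilon+o(1)$. Since $\epsilon$ is arbitrary, and (11) gives uniform integrability, both $\Phi(\mu^i)$ and $B^i$ converge to $\varphi(s)$ in $L^1$.

*Step 4: assembling the cells.* Join the roots of the optimal trees of the nonempty cells by a path that follows the cells in serpentine order. Its length is at most $\sqrt5\,M^2s$. Together with (10), this gives

$$\sum_i\Phi(\mu^i)-5M^2s\le Ms\,B_n(p)\le\sum_iB^i+\sqrt5\,M^2s.$$

Divide by $M^2s^2$. By step 3, by (3), and because $q^{n/2}\to0$,

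$$\limsup\ \mathbb E\left|\frac{A_n(p)}{\sqrt{np}}-\frac{\varphi(s)}{s^2}\right|\le\frac5s .$$

This holds for every $s$. Hence $|\varphi(s)/s^2-\varphi(s')/s'^2|\le5/s+5/s'$, so $\gamma$ exists, and letting $s\to\infty$ gives the convergence in mean.

Finally, given $p_k\to0$, theorem 1(a) lets us choose $n_k\ge k/p_k$ with $\mathbb EA_{n_k}(p_k)/\sqrt{n_kp_k}$ within $1/k$ of $\beta_{MST}(p_k)/\sqrt{p_k}$. The latter therefore tends to $\gamma$. □

## Appendix B: Proof of lemma 1

Let $R=V^{1/d}$, so that a ball of radius $R$ contains at most $V$ points on average. For each sample point $x$ put $u_x(y)=\min(|y-x|,R)$. For each sample point $a$ define

$$Z_a=\max_{b\ne a}\Big(\sum_x\big(u_x(b)-u_x(a)\big)_+-j|a-b|\Big)_+,$$

where $b$ and $x$ range over the sample points.

Consider a tree with root $o$, and an edge $e$ from $a$ to its parent $b$. Sum $u_x(b)-u_x(a)$ over the $k_e$ points whose paths use $e$. The result is at most $k_e|e|$, and also at most $j|e|+Z_a$. Telescoping along the paths gives

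$$\sum_xu_x(o)\le F_j(T)+\sum_aZ_a .$$

The expected number of pairs of points within distance $2R$ is $O(n)$. So the largest number of points in a ball of radius $R$ has mean $O(\sqrt n)$. Since $u_x(o)=R$ for all $x$ outside the ball of radius $R$ about $o$, it suffices to prove that $\mathbb EZ_a\le R/d$.

Condition on the location of $a$, and put $Y=\sum_{x\ne a}(1-|x-a|/R)_+$. For every $b$,

$$\sum_x\big(u_x(b)-u_x(a)\big)_+\le R(1+Y).\tag{12}$$

The terms of $Y$ are independent. Integrating over the ball gives

$$\mathbb EY\le\frac V{d+1},\qquad\operatorname{Var}Y\le\frac{2V}{(d+1)(d+2)}.$$

For large $d$ we have $V\le(j-1)d/4$ in both cases of the lemma, and so $\mathbb E(1+Y)^2\le j^2$. By (12) and the Cauchy–Schwarz inequality, every event $\mathcal B$ then satisfies

$$\mathbb E[Z_a\mathbf 1_{\mathcal B}]\le Rj\sqrt{\Pr\mathcal B}.\tag{13}$$

*Case 1: $1+\delta\le j\le d^2$.* Fix $\rho$ with $(2+\delta)/(2+2\delta)<\rho<1$. Since $R\le d^{3/d}$, we have $j\rho\ge R(j+1)/2$ for large $d$, uniformly in $j$. Let $\mathcal B$ be the event that another point lies within distance $\rho$ of $a$. Its probability is at most $\rho^d$.

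Outside $\mathcal B$, (12) gives $Z_a\le R\,(Y-(j-1)/2)_+$. Using $\mathbb EY\le(j-1)/4$ and the inequality $(z-t)_+\le z^2/(4t)$ for $t>0$, we get

$$\mathbb E\Big(Y-\frac{j-1}2\Big)_+\le\frac{\operatorname{Var}Y}{j-1}\le\frac1{2d}.$$

With (13), this gives $\mathbb EZ_a\le R/(2d)+Rd^2\rho^{d/2}\le R/d$ for large $d$.

*Case 2: $j>d^2$.* Let $N$ and $N_0$ count the other points within distance $R$ and $R/2$ of $a$, respectively. For a vector $w$ put

$$S(w)=\sum_{0<|x-a|\le R}\frac{|\langle a-x,w\rangle|}{|a-x|}.$$

Take a $1/2$-net of the unit sphere with at most $5^d$ elements. Since $S$ is a seminorm, its maximum on the sphere is at most twice its maximum on the net.

Each of $N_0$, $N/\sqrt d$ and $S(w)$, for a fixed unit vector $w$, is a sum of independent variables in $[0,1]$ with total mean at most $V/\sqrt d=jd^{-1/4}$. The same holds for $Y$, with mean at most $jd^{-3/4}$. By the Chernoff bound, such a sum exceeds $t$ with probability at most $2^{-t}$, provided that $t$ is at least six times its mean.

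Let $\mathcal B$ be the event that $Y>j/(2\sqrt d)$, or that one of $N_0$, $N/\sqrt d$ and the $S(w)$ with $w$ in the net exceeds $j/5$. For large $d$, using $d<\sqrt j$,

$$\Pr\mathcal B\le2^{-j^{3/4}/2}+(5^{\sqrt j}+2)\,2^{-j/5}\le j^{-4}.$$

We claim that $Z_a=0$ outside $\mathcal B$. Write $b=a+\ell w$ with $|w|=1$.

If $\ell\ge R/\sqrt d$, the right side of (12) is at most $Rj/\sqrt d\le j\ell$.

If $\ell<R/\sqrt d$, consider the terms on the left side of (12). Points farther than $R$ from $a$ contribute nothing. The point $a$ and the other points within $R/2$ of it contribute at most $\ell$ each. For any remaining point $x$, the vector $z=a-x$ satisfies

$$|z+\ell w|-|z|\le\ell\,\frac{\langle z,w\rangle}{|z|}+\frac{\ell^2}{2|z|}\le\ell\left(\frac{|\langle z,w\rangle|}{|z|}+\frac1{\sqrt d}\right).$$

The left side of (12) is therefore at most

$$\ell\big(1+N_0+N/\sqrt d+S(w)\big)\le\ell\,(1+4j/5)\le j\ell.$$

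This proves the claim. By (13), $\mathbb EZ_a\le R/j\le R/d$. □
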